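# Tight Exponential Sample Complexity for Clustering Poincaré Distributions at Separations up to √d / log d

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering by divergence maximization aims to recover clusters without modeling them. We ask how much data this takes when the clusters are well behaved. We consider two distributions in the ball of radius $\sqrt d$ in $\mathbb R^d$, with supports at distance at least $\Delta$. Each has Poincaré constant at most one, so that no Lipschitz dual function can split it. For large $d$ and $32\le\Delta\le\sqrt d/\log d$, we prove that the sample complexity of clustering is $(\sqrt d/\Delta)^{\Theta(d)}$, as it is without the Poincaré assumption. Divergence maximization with Lipschitz dual functions attains this rate. The lower bound holds for every procedure, even one given the true labels of its training points, and it remains $e^{\Omega(d)}$ up to $\Delta=c\sqrt{d/\log d}$. At that separation, quasi-polynomially many labeled samples suffice for 1-Lipschitz images of Gaussians of polynomial dimension. The hard clusters are random embeddings of arithmetic quotients of products of hyperbolic planes, and exponentially many samples from them are indistinguishable from white noise.

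## 1 INTRODUCTION

The appeal of information theoretic clustering is that it asks little of the data. Garg et al. [2023] pursue this aim for long, noisy timeseries. They maximize the Kullback–Leibler divergence (KL-D) between clusters in its Donsker–Varadhan dual form, and they obtain the clusters from cut points of a learned dual function. Their recovery guarantee, for Lipschitz dual functions, requires every distance between clusters to exceed every distance within a cluster. Under that condition, comparing distances already solves the problem. The central question therefore remains: *can clusters of unknown shape be found in high dimension from a reasonable number of samples?*

Some assumption must say what a cluster is. A standard model-free choice is that a cluster has no bottleneck [Kannan et al., 2004, Schiebinger et al., 2015]. For distributions on $\mathbb R^d$, this is expressed by a Poincaré inequality, or spectral gap. The choice suits divergence maximization, since it makes every Lipschitz dual function nearly constant on each cluster. It also excludes the usual source of exponential lower bounds, in which mass is scattered over many distant pieces. One might therefore expect a spectral gap and a wide margin to remove the curse of dimensionality.

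We show that they do not, for all margins up to a small constant times $\sqrt{d/\log d}$. This is close to the largest meaningful margin. Two distributions with Poincaré constant one and equal means are always within Wasserstein distance $\sqrt{2d}$.

**Contributions** Our results concern two clusters in the ball of radius $\sqrt d$, with Poincaré constant at most one and margin $\Delta$, for large $d$. (i) For $32\le\Delta\le\sqrt d/\log d$, the sample complexity of clustering is $(\sqrt d/\Delta)^{\Theta(d)}$, and divergence maximization attains it. (ii) For $1\le\Delta\le c\sqrt{d/\log d}$, exponential lower bounds hold for supervised classification, for the size of the dual function class, and for estimating KL-D between noisy versions of the clusters. (iii) The separation condition of Garg et al. is sharp: relaxing it by any fixed factor makes the sample complexity exponential. (iv) For small fixed $\theta$, margin $\theta\sqrt d$ requires $d^{\exp(\Omega(1/\theta^2))}$ labeled samples. In contrast, $d^{O(1/\theta^2)}$ suffice for 1-Lipschitz images of Gaussians of polynomial dimension.

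**Other Related Works** Mixtures of Poincaré distributions can be clustered efficiently when their *means* are well separated [Kothari and Steinhardt, 2017], with nearly optimal separation when the components are translates of one distribution [Liu and Li, 2022]. Our results show that separated supports cannot replace separated means. Schiebinger et al. [2015] and Aragam et al. [2020] give recovery and identifiability results for nonparametric mixtures. The rate $n^{-1/d}$ for unrestricted Wasserstein estimation is classical [Dudley, 1969, Niles-Weed and Rigollet, 2022], and exponential dependence on intrinsic dimension is familiar from learning on manifolds [Narayanan and Niyogi, 2009]. Those results impose no spectral gap. Ver Steeg et al. [2014] identify a failure of mutual information as a clustering criterion, and McAllester and Stratos [2020] limit distribution-free lower bounds on divergences. To our knowledge, no earlier lower bound exponential in $d$ applies to clusters with a dimension-free Poincaré constant.

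Our construction borrows three ideas. Random projection of manifolds is due to Baraniuk and Wakin [2009] and Clarkson [2008]. Arithmetic quotients of product spaces have a spectral gap in every factor [Kelmer and Sarnak, 2009], and Jordan and Livné [2000] use this property for cubical complexes. Removing low frequencies by a congruence goes back to Korobov [1959].

## 2 OUR APPROACH

Throughout, $c$ and $C$ denote positive absolute constants, logarithms are natural, and $|\cdot|$ is the Euclidean or Hilbert norm. A distribution $\mu$ has *Poincaré constant* at most $\sigma^2$ if
$$\operatorname{Var}_\mu f\le\sigma^2\,\mathbb E_\mu|\nabla f|^2\quad\text{for all smooth } f.$$
Let $\mathcal P(d,\Delta)$ be the set of pairs $(\mu_0,\mu_1)$ on $\mathbb R^d$ such that:

- both are supported in the ball of radius $\sqrt d$ about the origin;
- both have Poincaré constant at most one;
- their supports are at distance at least $\Delta$.

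In the clustering problem, we observe $n/2$ independent points from each distribution, in random order. The *error* is the fraction of mislabeled points, minimized over exchanging the two labels. The *sample complexity* $n^*(d,\Delta)$ is the least $n_0$ such that, for every even $n\ge n_0$, some procedure has expected error at most $1/4$ on all of $\mathcal P(d,\Delta)$.

For a split of the sample into sets $A$ and $B$, the objective of Garg et al. with 1-Lipschitz dual functions is
$$J(A,B)=\sup_f\hat D_f(A\|B)+\sup_f\hat D_f(B\|A),$$
$$\hat D_f(A\|B)=\frac1{|A|}\sum_{x\in A}f(x)-\log\Big(\frac1{|B|}\sum_{x\in B}e^{f(x)}\Big).$$
We first show that, given enough data, this objective works even when the margin is far smaller than the cluster diameters. All proofs are in the supplement.

**Theorem 1** *Let $(\mu_0,\mu_1)\in\mathcal P(d,\Delta)$ and $0<\varepsilon<1$. If $n\ge(10\sqrt d/(\varepsilon\Delta))^{d+2}$, then any maximizer of $J$ among splits into equal halves has expected error at most $4/\Delta+6\varepsilon$.*

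This sample size is essentially the number of balls of radius $\varepsilon\Delta$ needed to cover the ambient ball. Our main result is that the Poincaré inequality cannot improve it, apart from the constant in the exponent.

**Separated clusters can look like white noise** Call a random pair $(\mu_0,\mu_1)$ *hidden up to $N$ samples with error $\beta$* if there is $s\in(0,1]$ with the following property. Fix any $n\le N$ and any labels $z_1,\dots,z_n\in\{0,1\}$. Draw the pair, and then draw $x_i\sim\mu_{z_i}$ independently. The law of $(x_1,\dots,x_n)$ must be within total variation distance $\beta$ of $\mathcal N(0,s^2I_d)^{\otimes n}$.

**Theorem 2** *There is an absolute constant $c>0$ such that, for all sufficiently large $d$ and all $1\le\Delta\le c\sqrt{d/\log d}$, some random pair in $\mathcal P(d,\Delta)$ is hidden up to*
$$\Big(\frac{\sqrt{d/\log d}}{\Delta}\Big)^{cd}$$
*samples with error $e^{-cd}$. Consequently,*
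$$\log n^*(d,\Delta)=\Theta\Big(d\log\frac{\sqrt d}{\Delta}\Big)\qquad\text{for }32\le\Delta\le\frac{\sqrt d}{\log d}.$$

When the margin exceeds both diameters, as Garg et al. assume, one labeled point from each cluster gives a perfect classifier. Just below this threshold, the cost is exponential.

**Theorem 3** *For every $\eta\in(0,1/2)$ and all $d\ge d_0(\eta)$, some random pair in $\mathcal P(d,c\eta\sqrt{d/\log d})$ has the following properties. The distance between its supports is at least $1-\eta$ times the diameter of either support. It is hidden up to $e^{c\eta^2d}$ samples with error $e^{-c\eta^2d}$.*

**From manifolds to clusters** Each hard cluster is the image of a manifold under a Gaussian random field. To hide the cluster, the field must take nearly independent values at typical pairs of points. To keep a spectral gap, it must vary slowly compared with diffusion on the manifold. To keep two independent images apart, the manifold must not be too large. The next definition records these three demands.

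A *$(k,H,\lambda,M)$-feature manifold*, where $\lambda\le k\le H$, is a compact connected $k$-dimensional Riemannian manifold $X$, with normalized volume $\nu$, together with a smooth map $\Phi$ into a real separable Hilbert space, such that:

- **(P1)** $\operatorname{Var}_\nu g\le\lambda^{-1}\int|\nabla g|^2d\nu$ for every Lipschitz $g$.
- **(P2)** $|\Phi|=1$, $\|D\Phi\|\le1$, $\langle\Phi(y),\Phi(y')\rangle\ge0$, and $\iint\langle\Phi(y),\Phi(y')\rangle^2\,d\nu\,d\nu\le1/M$.
- **(P3)** For $0<\varepsilon\le1$, both $X$ and
$$T=\{\Phi(y):y\in X\}\cup\{D\Phi(y)v:y\in X,\ |v|\le1\}$$
have $\varepsilon$-nets of size at most $e^H\varepsilon^{-2k}$.

**Theorem 4** *There is an absolute constant $C_1\ge1$ such that every $(k,H,\lambda,M)$-feature manifold gives the following, for every $N\ge1$.*

*(a) If $k\le d/8$ and $H\le hd$ with $h\ge1$, some random pair in $\mathcal P(d,e^{-C_1h}\sqrt\lambda)$ is hidden up to $N$ samples with error $2N\sqrt{d/M}+3e^{-d}$.*

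*(b) If $H\le\eta^2d/C_1$ with $0<\eta<1/2$, some random pair in $\mathcal P(d,\sqrt\lambda/2)$ is hidden up to $N$ samples with error $2N\sqrt{d/M}+2e^{-\eta^2d/C_1}$. Its margin is at least $1-\eta$ times either diameter.*

**An arithmetic feature manifold** We want $\lambda$ of order $k$ and $\log M$ of order $H$. A product of $k$ copies of a fixed surface fails, because a function of one factor has energy of order one. The remedy is an irreducible arithmetic quotient of a product of $k$ hyperbolic planes. It is locally a product, so bump functions still vary at a bounded rate. Globally, however, every nonconstant eigenfunction has energy at least $3/16$ in *each* factor, and these contributions add.

**Theorem 5** *There are absolute constants $c_2,C_2>0$ such that, for every sufficiently large $k$ with $2k+1$ prime, a $(k,\ C_2k\log k,\ c_2k,\ k^k)$-feature manifold exists.*

Theorems 2 and 3 follow by choosing $k\log k$ proportional to $hd$ and to $\eta^2d$, respectively.

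## 3 THEORETICAL EVALUATION

### 3.1 CONSEQUENCES FOR DIVERGENCE MAXIMIZATION

A hidden pair obstructs finding the labels, learning the dual function, representing it, and evaluating the result by KL-D.

**Corollary 1** *Suppose that a random pair in $\mathcal P(d,\Delta)$ is hidden up to $n$ samples with error $\beta\le1/100$, where $n$ is even and $d$ is sufficiently large.*

*(a) Every procedure for clustering $n$ points has expected error at least $1/2-n^{-1/2}-\beta$ on some pair in $\mathcal P(d,\Delta)$.*

*(b) Every classifier trained on $n-1$ labeled points has expected error at least $1/2-\beta$ on some such pair, when the test point has a uniformly random label.*

*(c) A class that contains a classifier of error at most $1/4$ for each pair in $\mathcal P(d,\Delta)$ has VC dimension $\Omega(n)$.*

*(d) No estimator using $n/2$ samples from each of two distributions determines their KL-D to within less than $d/6$, with probability $2/3$, for all pairs of smooth positive densities with Poincaré constant at most two.*

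A ReLU network with $W$ weights has VC dimension $O(W^2\log W)$ [Bartlett et al., 2019]. Hence, in the range of Theorem 2, an architecture whose dual functions separate all such pairs by a cut point must have $e^{\Omega(d)}$ weights.

### 3.2 COMPARATIVE ANALYSIS

A 1-Lipschitz image of a standard Gaussian also has Poincaré constant at most one. For comparison, we record what the usual Hermite truncation argument [cf. Klivans et al., 2008] gives for this narrower model.

**Theorem 6** *Let $\Delta\ge32$. Consider pairs in $\mathcal P(d,\Delta)$ whose members are images of $\mathcal N(0,I_m)$ under unknown 1-Lipschitz maps. Then $O\big(d\log d\,(m+1)^{\lceil256d/\Delta^2\rceil}\big)$ labeled samples suffice for expected classification error at most $1/4$.*

For $m=d^{O(1)}$ and $\Delta=c\sqrt{d/\log d}$, this is $e^{O(\log^2d)}$, against $e^{\Omega(d)}$ for Poincaré clusters. Thus the spectral gap alone does not explain why Gaussian-generated clusters are learnable.

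### 3.3 VARYING THE MARGIN

Flat tori give an elementary construction that also reaches larger margins.

**Theorem 7** *For all sufficiently large $d$ and all integers $r\ge2$ with $r\log r\le cd$, some random pair in $\mathcal P(d,c\sqrt{d/\log r})$ is hidden up to $d^{-1}\big(cd/(r\log r)\big)^r$ samples with error $3/\sqrt d$.*

Taking $r$ of order $d/\log d$ gives a lower bound of $e^{\Omega(d/\log d)}$ without automorphic forms. For small fixed $\theta$, taking $r=\lfloor e^{c^2/\theta^2}\rfloor$ shows that margin $\theta\sqrt d$ requires $d^{\exp(\Omega(1/\theta^2))}$ samples. The corresponding exponent in Theorem 6 is $O(1/\theta^2)$.

## 4 CONCLUSIONS

For two clusters in the ball of radius $\sqrt d$ with Poincaré constant one, we determined the sample complexity up to the constant in the exponent, at all margins from $32$ to $\sqrt d/\log d$. In this range divergence maximization is optimal in that sense, and no method avoids exponential cost without further assumptions. We have not determined the sample complexity at margins proportional to $\sqrt d$. There, it remains open whether the Poincaré inequality alone allows polynomially many samples, although Theorem 7 shows that the degree of any such polynomial must be very large.

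## SUPPLEMENT

### A PROOF OF THEOREM 1

Let $\hat\mu_a$ be the empirical distribution of cluster $a$. Put $\rho=1+\max_aW_1(\hat\mu_a,\mu_a)$, where $W_1$ is the Wasserstein distance. For a 1-Lipschitz $f$, write $m_a=\mathbb E_{\mu_a}f$ and $m^*=\max_am_a$. The Poincaré inequality, applied to mollifications of $f$, gives $\mathbb E_{\mu_a}|f-m_a|\le1$. Since $|f-m_a|$ is 1-Lipschitz,
$$\sum_i|f(x_i)-m_{z_i}|\le n\rho.\tag{1}$$

Consider a split into equal halves with error $\tau\in(0,1/2]$. Each half contains at least $\tau n/2$ points of each cluster. By (1), the mean of $f$ on $A$ is at most $m^*+2\rho$. In the sum over $B$, keep only the points of a cluster with mean $m^*$. Jensen's inequality and (1) give
$$\log\Big(\frac1{|B|}\sum_{x\in B}e^{f(x)}\Big)\ge\log\tau+m^*-\frac{2\rho}\tau.$$
Hence $\hat D_f(A\|B)\le2\rho+2\rho/\tau+\log(1/\tau)\le(3\rho+1)/\tau$. The same holds with $A$ and $B$ exchanged.

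For the true split, the functions $\operatorname{dist}(\cdot,B)$ and $\operatorname{dist}(\cdot,A)$ give $J\ge2\Delta$. Every maximizer therefore has $\tau\le(3\rho+1)/\Delta$.

Partition the ambient ball into $Q\le(10\sqrt d/(\varepsilon\Delta))^d$ cells of diameter at most $\varepsilon\Delta/2$. The expected total variation distance between the empirical and true cell probabilities of one cluster is at most $\frac12\sqrt{2Q/n}$. Thus
$$\mathbb E\,W_1(\hat\mu_a,\mu_a)\le\varepsilon\Delta/2+\sqrt{2Qd/n}\le\varepsilon\Delta.$$
So $\mathbb E\rho\le1+2\varepsilon\Delta$, which proves the theorem. ∎

### B PROOF OF THEOREM 4

Write $w(S)$ for Gaussian width. We use two standard facts.

- **Dudley's inequality** [Vershynin, 2018]. If $S$ has covering numbers $\mathcal N(S,\varepsilon)$, then $w(S)\le C\int_0^\infty\sqrt{\log\mathcal N(S,\varepsilon)}\,d\varepsilon$.
- **Matrix deviation** [Liaw et al., 2017]. Let $G$ be a standard Gaussian matrix with $d$ rows, and let $S$ lie in the ball of radius $R$ about the origin. With probability at least $1-2e^{-u^2}$,
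$$\sup_{t\in S}\big|\,|Gt|-\sqrt d\,|t|\,\big|\le C\big(w(S)+uR\big).$$

By taking increasing finite subsets, both extend to countable subsets of a Hilbert space. The rows of $G$ are then independent isonormal processes.

**The random fields.** Let $\mathcal H$ be the target of $\Phi$, and let $\iota_0,\iota_1$ be its two inclusions into $\mathcal H\oplus\mathcal H$. Take $G$ on this direct sum, and set
$$\varphi_a(y)=G\iota_a\Phi(y)\in\mathbb R^d$$
for $y$ in a countable dense subset of $X$.

The set $T$ contains $0$ and lies in the unit ball. By (P3), Dudley's inequality and $k\le H$, we have $w(T)\le C\sqrt H$. The closed convex hull $\bar T$ has the same width. Integrating along a shortest geodesic shows that $\bar T$ contains every normalized chord
$$\frac{\Phi(y)-\Phi(y')}{\operatorname{dist}(y,y')}.$$
Put $U=\iota_0\bar T\cup\iota_1\bar T$. The set $U-U$ contains $U$, has radius at most two, and has width at most $4w(T)$. Therefore, with probability at least $1-2e^{-u^2}$,
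$$\big|\,|Gt|-\sqrt d\,|t|\,\big|\le C(\sqrt H+u)\tag{2}$$
simultaneously for the following vectors $t$, with $y,y'$ in the dense subset: the vectors $\iota_a\Phi(y)$, the images under $\iota_a$ of normalized chords, and the differences $\iota_a\Phi(y)-\iota_b\Phi(y')$.

Letting $u\to\infty$ shows that both fields are almost surely Lipschitz, so they extend continuously to $X$. The extensions are independent centered Gaussian fields. Each has independent coordinates with covariance $\langle\Phi(y),\Phi(y')\rangle$.

**The law of the samples.** Fix labels $z_1,\dots,z_n$, and draw $y_1,\dots,y_n$ independently from $\nu$. Given the $y_i$, the matrix with rows $\varphi_{z_i}(y_i)$ has $d$ independent columns of law $\mathcal N(0,I_n+E)$. Here $E_{ii}=0$, and
$$E_{ij}=\mathbf 1[z_i=z_j]\,\langle\Phi(y_i),\Phi(y_j)\rangle\qquad(i\ne j).$$
Let $e_1,\dots,e_n$ be the eigenvalues of $E$. If $\|E\|_F\le1/2$, the KL-D of this matrix from a standard Gaussian matrix is
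$$\frac d2\sum_j\big(e_j-\log(1+e_j)\big)\le\frac d2\|E\|_F^2.$$
By Pinsker's inequality, the total variation distance is at most $2\sqrt d\,\|E\|_F$. This bound is trivially true when $\|E\|_F>1/2$. By (P2), $\mathbb E\|E\|_F^2\le n^2/M$. Averaging over the $y_i$ gives
$$\operatorname{TV}\Big(\operatorname{law}\big((\varphi_{z_i}(y_i))_{i\le n}\big),\ \mathcal N(0,I_d)^{\otimes n}\Big)\le2n\sqrt{d/M}.\tag{3}$$

**Geometry in case (a).** Apply (2) with $u=\sqrt d$. Except with probability $2e^{-d}$, both fields are $L$-Lipschitz and bounded by $L$, where $L=C\sqrt{hd}\ge\sqrt d$.

For fixed $y,y'$, the vector $\varphi_0(y)-\varphi_1(y')$ has law $\mathcal N(0,2I_d)$. Its density is at most $(4\pi)^{-d/2}$, and a ball of radius $t$ has volume at most $(t\sqrt{2\pi e/d})^d$. Hence
$$\Pr\big[|\varphi_0(y)-\varphi_1(y')|\le3L\varepsilon\big]\le(4L\varepsilon/\sqrt d)^d.$$
Take a union bound over pairs in an $\varepsilon$-net of $X$. Since $k\le d/8$, the total probability is at most
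$$e^{2H}\varepsilon^{-4k}(4L\varepsilon/\sqrt d)^d\le\big(Ce^{2h}\sqrt{h\varepsilon}\big)^d.$$
For $\varepsilon=e^{-C_1h}$ and large $C_1$, this is at most $e^{-d}$. Outside the two exceptional events, the Lipschitz bound shows that the full images are at distance at least $L\varepsilon$.

**Geometry in case (b).** Apply (2) with $u=\eta\sqrt{d/C_1}$. For large $C_1$, its right side is at most $\eta\sqrt d/2$. Both fields are then $L$-Lipschitz and bounded by $L=2\sqrt d$.

We have $|\iota_0\Phi(y)-\iota_1\Phi(y')|=\sqrt2$, while nonnegativity in (P2) gives $|\Phi(y)-\Phi(y')|\le\sqrt2$. So the images are at distance at least $(\sqrt2-\eta/2)\sqrt d\ge L/2$, and each has diameter at most $(\sqrt2+\eta/2)\sqrt d$. The ratio of distance to diameter is at least $1-\eta$.

**The clusters.** In either case, condition on the good event just described. Put $s=\sqrt\lambda/L\le1$, and let $\mu_a$ be the image of $\nu$ under $s\varphi_a$. This map is $\sqrt\lambda$-Lipschitz, so (P1) gives
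$$\operatorname{Var}_{\mu_a}f\le\lambda^{-1}\int|\nabla(f\circ s\varphi_a)|^2d\nu\le\mathbb E_{\mu_a}|\nabla f|^2.$$
The supports lie in the ball of radius $\sqrt\lambda\le\sqrt d$. Their distance is at least $e^{-C_1h}\sqrt\lambda$ in case (a), and at least $\sqrt\lambda/2$ in case (b). Conditioning changes the law of the fields, and hence of the samples, by at most the probability of the bad event. Adding that probability to (3) completes the proof. ∎

### C PROOF OF THEOREM 5

**The manifold.** Let $\ell=2k+1$ and $F=\mathbb Q(\cos(2\pi/\ell))$. This field is totally real, with degree $k$ and discriminant $d_F=\ell^{k-1}$. Choose primes $\mathfrak p_2,\mathfrak p_3$ of $F$ above $2$ and $3$. Let $\mathcal B$ be the quaternion algebra over $F$ ramified exactly at these two primes. It is a division algebra, and $\mathcal B\otimes_{\mathbb Q}\mathbb R\cong M_2(\mathbb R)^k$.

Let $\mathcal O$ be a maximal order, and let $\mathcal O^1$ be its group of elements of reduced norm one. This group acts on $\mathbb H^k$, the product of $k$ hyperbolic planes of curvature $-1$. Set
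$$\Gamma=\mathcal O^1\cap(1+5\mathcal O),\qquad X=\Gamma\backslash\mathbb H^k.$$
We use two published facts.

- **Volume** [Shimizu, 1965; Voight, 2021, Chapters 38–39]. The group $\mathcal O^1$ acts discretely with compact quotient, and
$$\operatorname{vol}(\mathcal O^1\backslash\mathbb H^k)=2\pi^{-k}\zeta_F(2)\,d_F^{3/2}(N\mathfrak p_2-1)(N\mathfrak p_3-1).$$
- **Spectral gap.** For a congruence subgroup of $\mathcal O^1$, every nonconstant joint eigenfunction of the $k$ partial Laplacians on the quotient has all $k$ eigenvalues at least $3/16$. This is the bound of Gelbart and Jacquet [1978], transferred by the correspondence of Jacquet and Langlands [1970]. See the introduction of Kelmer and Sarnak [2009] for this setting.

The partial Laplacians have a joint orthonormal eigenbasis, so $X$ has spectral gap at least $3k/16$. Moreover, $1\le\zeta_F(2)\le\zeta(2)^k$, $N\mathfrak p_2\le2^k$, $N\mathfrak p_3\le3^k$, and $[\mathcal O^1:\Gamma]\le5^{4k}$. Therefore
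$$\log\operatorname{vol}(X)=\tfrac32k\log k+O(k).\tag{4}$$

Let $\gamma=1+5b\in\Gamma$ with $b\ne0$. Expanding $\operatorname{nrd}\gamma=1$ gives
$$\operatorname{trd}\gamma=2-25\operatorname{nrd}b.$$
Since $\mathcal B$ is a division algebra, $\operatorname{nrd}b$ is a nonzero algebraic integer. It has absolute value at least one in some real embedding. In that factor, $\gamma$ has absolute trace at least $23$, so it moves every point by at least $2\operatorname{arccosh}(23/2)>4$. Thus $X$ is a smooth compact connected manifold, and every product of discs of radius two in $\mathbb H^k$ injects into it.

**The features.** Choose a smooth $\chi\ge0$, vanishing on $[\cosh1,\infty)$, such that
$$u(z)=\chi(\cosh\operatorname{dist}(z,\cdot))$$
is a unit vector in $L^2(\mathbb H)$. The map $u$ is smooth and equivariant under isometries. Its first and second covariant derivatives are therefore bounded by an absolute constant $a\ge1$.

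For $z\in\mathbb H^k$, put $\Psi(z)=u(z_1)\otimes\cdots\otimes u(z_k)$. Since $Du$ is orthogonal to $u$, the $k$ terms of $D\Psi(z)v$ are mutually orthogonal. The product rule gives
$$|D\Psi(z)v|\le a|v|,\qquad|\nabla^2\Psi(z)[v,v']|\le a^2\sum_{i,j}|v_i||v_j'|\le a^2k|v||v'|.\tag{5}$$
Define
$$\Phi(\Gamma z)=\sum_{\gamma\in\Gamma}\Psi(\gamma z)\in L^2(X).$$
Periodization is an isometry on functions supported in a product of discs of radius two. So $\Phi$ is locally the composition of $\Psi$ with a linear isometry. In particular, $|\Phi|=1$, and (5) holds for $\Phi$.

The inner product $\langle\Phi(y),\Phi(y')\rangle$ lies in $[0,1]$. It vanishes unless $y$ and $y'$ have lifts within distance two in every factor. A hyperbolic disc of radius two has area less than $18$. By (4), for large $k$,
$$\iint\langle\Phi(y),\Phi(y')\rangle^2\,d\nu\,d\nu\le\frac{18^k}{\operatorname{vol}(X)}\le k^{-k}.$$
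Now multiply all lengths on $X$ by $a$. Then (P2) holds with $M=k^k$, and (P1) holds with $\lambda=3k/(16a^2)$. Also $\|\nabla^2\Phi\|\le k$, and (4) remains valid.

**The nets.** Put $t=\varepsilon/(2k)$, and take a maximal $t$-separated subset of $X$. The balls of radius $t/2$ about its points are disjoint and embedded. The curvature is nonpositive, so each has at least the Euclidean volume, which is at least $(t/\sqrt k)^k$. The subset thus has at most
$$\operatorname{vol}(X)\,(2k^{3/2}/\varepsilon)^k$$
points. Along a geodesic of length $t$, with $|v|\le1$ transported in parallel, both $\Phi$ and $D\Phi\,v$ change by at most $\varepsilon/2$. At each net point, take an $(\varepsilon/2)$-net of the unit tangent ball, of size at most $(5/\varepsilon)^k$. The resulting vectors, together with the values of $\Phi$ at the net points, form an $\varepsilon$-net of $T$. By (4), (P3) holds with $H=C_2k\log k$. ∎

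### D PROOF OF COROLLARY 1

(a) Up to total variation distance $\beta$, the data are independent of the uniformly random balanced labels. Encode labels as signs. For any fixed guess $\hat z$, the sum $\sum_i\hat z_iz_i$ has mean zero and variance at most $2n$. The error is $1/2-|\sum_i\hat z_iz_i|/(2n)$. This gives the bound on average over the random pair, and hence for some pair.

(b) Changing the label of the test point changes the joint law of all $n$ points by at most $2\beta$. The error is thus at least $(1-2\beta)/2$.

(c) Suppose the class has VC dimension $V$. Empirical risk minimization on $n-1$ points with independent uniform labels has expected error at most $1/4+C\sqrt{V/n}$. Part (b) forces $V=\Omega(n)$.

(d) Convolve both clusters with $\mathcal N(0,tI_d)$, where $t=\Delta^2/(16d)\le1$, and call the results $P_0,P_1$. Poincaré constants are subadditive under convolution, so both are at most two. The noise has norm at least $\Delta/2$ with probability at most $e^{-d/2}$. If $R$ is the open $(\Delta/2)$-neighborhood of the support of $\mu_0$, then $P_0(R)\ge1-e^{-d/2}$ and $P_1(R)\le e^{-d/2}$. Data processing gives
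$$D(P_0\|P_1)\ge P_0(R)\log\frac1{P_1(R)}-\log2\ge d/3.$$
Yet the samples are within total variation distance $\beta$ of samples from two copies of $\mathcal N(0,(s^2+t)I_d)$, whose KL-D is zero. The supposed estimator would distinguish the two cases with advantage $1/3>\beta$. ∎

### E PROOFS OF THEOREMS 2 AND 3

By Bertrand's postulate, for every large $\kappa$ there is $k\in[\kappa/3,\kappa]$ with $2k+1$ prime. Put $C_3=\max(8,C_2)$.

**Theorem 2.** Define
$$x=\log\frac{\sqrt{d/\log d}}\Delta,\qquad h=\frac x{2C_1},\qquad\kappa=\frac{hd}{C_3\log d}.$$
We have $\log(1/c)\le x\le\frac12\log d$. For small enough $c$, this gives $1\le h\le\log d$. Choose $k$ as above and apply Theorem 5. For large $d$,
$$k\le d/8,\qquad H\le hd,\qquad\log M=k\log k\ge\frac{hd}{4C_3}.$$
Theorem 4(a) gives margin at least
$$e^{-x/2}\sqrt{\frac{c_2d}{3C_3\log d}}.$$
This is at least $e^{-x}\sqrt{d/\log d}=\Delta$ when $c$ is small enough. For $N=e^{cxd}$, the error is at most
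$$2\sqrt d\,\exp\Big(cxd-\frac{xd}{16C_1C_3}\Big)+3e^{-d}\le e^{-cd},$$
again for small $c$ and large $d$. This proves the first assertion.

Now suppose $32\le\Delta\le\sqrt d/\log d$. Then $x\ge\frac12\log(\sqrt d/\Delta)$, so Corollary 1(a) gives the lower bound on $n^*$. Theorem 1 with $\varepsilon=1/48$ gives the upper bound. ∎

**Theorem 3.** Take $\kappa=\eta^2d/(C_1C_3\log d)$. For $d\ge d_0(\eta)$, Theorem 5 gives
$$H\le\frac{\eta^2d}{C_1},\qquad\log M\ge\frac{\eta^2d}{4C_1C_3},\qquad\lambda\ge\frac{c_2\kappa}3.$$
Apply Theorem 4(b) with $N=e^{c\eta^2d}$ and $c$ small. ∎

### F PROOF OF THEOREM 6

Let $F:\mathbb R^m\to\mathbb R^d$ generate one of the clusters. Then $\|DF\|_F^2\le d$ almost everywhere, and $|F|\le\sqrt d$. Let $F_j$ be its Hermite component of degree $j$. In Gaussian $L^2$,
$$\sum_jj\|F_j\|^2=\mathbb E\|DF\|_F^2\le d.$$
Truncation at degree $q=\lceil256d/\Delta^2\rceil$ therefore has error at most $\Delta/16$.

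The truncation lies in the ball of radius $\sqrt d$ of a fixed space of dimension at most $d(m+1)^q$. Take a $(\Delta/16)$-net of this ball. Its elements generate a family $\mathcal Q$ of distributions with
$$\log|\mathcal Q|=O\big(d(m+1)^q\log d\big).$$
Every admissible cluster is within $W_1$-distance $\Delta/8$ of a member of $\mathcal Q$.

For each ordered pair $(\alpha_0,\alpha_1)$ in $\mathcal Q$, Kantorovich duality gives a 1-Lipschitz $f$ with $\mathbb E_{\alpha_0}f-\mathbb E_{\alpha_1}f=W_1(\alpha_0,\alpha_1)$. Form a classifier by cutting $f$ at the midpoint of these two means.

If $\alpha_0,\alpha_1$ approximate $\mu_0,\mu_1$, then $W_1(\alpha_0,\alpha_1)\ge3\Delta/4$. Each true mean lies at least $\Delta/4$ from the cut point, on the correct side. Chebyshev's inequality bounds the error by $16/\Delta^2\le1/64$. Empirical risk minimization over these $|\mathcal Q|^2$ classifiers thus has expected error at most $1/4$ from $O(\log|\mathcal Q|)$ samples. ∎

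### G PROOF OF THEOREM 7

We construct a $(k,\ Ck\log r,\ k/8,\ (k/r)^{2r})$-feature manifold whenever $k\ge400r$.

**The manifold.** Let $B$ be the number of vectors $\xi\in\mathbb Z^k$ with $0<|\xi|^2\le r$. Such vectors have $\|\xi\|_1\le r$, so
$$2k\le B\le2^r\binom{k+r}r\le(4ek/r)^r.$$
Choose a prime $p\in(B,2B]$. None of these vectors vanishes modulo $p$. By a union bound, there is $b\in\mathbb Z^k$ with $b\cdot\xi\not\equiv0\pmod p$ for all of them. Set
$$X=\mathbb R^k/(\mathbb Z^k+\mathbb Z\,b/p).$$
Its characters are indexed by the integer vectors with $b\cdot\xi\equiv0\pmod p$. Its spectral gap is therefore at least $4\pi^2r$.

**The features.** Let $\mathcal A$ consist of the vectors in $\{0,\pm1\}^k$ with exactly $4r$ nonzero entries, so that $|\mathcal A|\ge(k/(2r))^{4r}$. Partition $\mathcal A$ into classes by the value of $b\cdot\xi$ modulo $p$. Draw $\xi$ uniformly from $\mathcal A$, draw $\xi'$ uniformly from its class, and put $\zeta=\xi-\xi'$. Define
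$$\Phi(y)=\big(\cos(2\pi\zeta\cdot y),\ \sin(2\pi\zeta\cdot y)\big),$$
viewed as a unit vector in the $L^2$ space of this random choice. It is well defined on $X$, and
$$\langle\Phi(y),\Phi(y')\rangle=\mathbb E\,\Big|\mathbb E\big[e^{2\pi i\xi\cdot(y-y')}\mid\text{class}\big]\Big|^2\in[0,1].$$
The integral of this kernel is $\Pr[\zeta=0]\le p/|\mathcal A|$. The integral of its square is thus at most
$$2(64e)^r(r/k)^{3r}\le(r/k)^{2r}.$$
Since $\xi$ and $\xi'$ are independent and identically distributed given their class,
$$\mathbb E(\zeta\cdot v)^2\le2\,\mathbb E(\xi\cdot v)^2=8r|v|^2/k.$$
Multiply all lengths by $2\pi\sqrt{8r/k}$. Then (P2) holds, and (P1) holds with $\lambda=k/8$.

**The nets.** We have $\|\zeta\|_1\le8r$. Changing each original coordinate of $y$ by at most $t$ therefore moves each of $y$, $\Phi(y)$ and $D\Phi(y)v$ by at most $16\pi rt$, for $|v|\le1$ in the new metric. Combine a grid of mesh at most $\varepsilon/(32\pi r)$ with an $(\varepsilon/2)$-net of the unit tangent ball. This proves (P3) with $H=C_4k\log r$, where we may take $C_4\ge16$.

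**The parameters.** Put $k=\lfloor d/(C_4\log r)\rfloor$. Then $H\le d$ and $k\le d/8$. For small $c$, the hypothesis $r\log r\le cd$ gives $k\ge400r$. Apply Theorem 4(a) with $h=1$ and $N=d^{-1}(k/r)^r$. The margin is at least $e^{-C_1}\sqrt{k/8}\ge c\sqrt{d/\log r}$, and the error is at most $2/\sqrt d+3e^{-d}\le3/\sqrt d$. Since $k/r\ge cd/(r\log r)$, the theorem follows. ∎
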